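\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{On Gittins' index with hindsight: explicit formulae for spectrally negative L\'evy processes via the Wiener-Hopf factorisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gittins' index is an extremal ratio of two expected discounted integrals. This paper studies the random variable obtained by deleting both expectations, which serves as the index of a controller who knows the whole path. The state is a spectrally negative L\'evy process with finite mean, and the reward is linear or exponential with finite expected discounted total. In Section 2 we relate this pathwise index to a family of pathwise stopping problems. The main results are in Section 3. Theorem \ref{thm WH} gives the law of the optimal time at non-negative levels as an integral of the Wiener-Hopf factor against the fractional part function. For linear rewards, Theorem \ref{thm law} gives the joint law of the index and the time attaining it. In Sections 4 and 5 we compute the value of perfect foresight in the quadratic monotone follower problem and, for a firm starting at or below break-even, in an irreversible investment problem. For a centred follower starting at or below break-even, foresight multiplies the gain from control by a factor in $[1.1894\ldots,e)$. Both bounds are sharp, and only Brownian motion attains the lower one.
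\end{abstract}

\section{Introduction}

Let $X$ be a L\'evy process started at zero, $g$ a continuous strictly increasing function and $r>0$. The subject of this paper is the random variable $\Gamma$ defined by
\begin{equation}
g(\Gamma)=\inf_{t>0}\frac{\int_0^t g(X_s)e^{-rs}\,ds}{\int_0^t e^{-rs}\,ds}. \label{index}
\end{equation}
If $t$ is replaced by a stopping time and expectations are taken in the numerator and the denominator, (\ref{index}) becomes Gittins' index. That index equals $E[g(\underline X_{T(r)})]$, where $\underline X$ is the running infimum and $T(r)$ is an independent exponential time of rate $r$ (see \cite{KM} and \cite{Sexton}). Sexton \cite{Sexton} uses this expression to solve monotone follower and irreversible investment problems. We ask whether the Wiener-Hopf factorisation still gives the answer when the expectations are removed. Equivalently, we ask for the value of these control problems to someone who sees the path in advance.

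The adapted problems are well understood (see \cite{RS}, \cite{NY} and \cite{PY}), and an investor who is warned about jumps is treated in \cite{BB}. With the whole path known, the optimisation is deterministic and is solved by a convex envelope, as in \cite{BEK}. See \cite{DK} and \cite{ERZ} for other uses of foresight in optimal stopping. The difficulty is to find the law of the solution, since this is a boundary crossing problem for an integral of $X$.

The closest earlier work concerns the case $r=0$, $g(x)=x$, which arises in Burgers turbulence. Following \cite{CD}, Bertoin \cite{Bertoin} showed for spectrally negative data that the minimiser of $t\mapsto\int_0^t(X_s-l)\,ds$, as a function of $l\geq0$, has the increments of the first passage subordinator (see also \cite{MS}). In Section 2 we adapt his argument to discounted rewards. This describes increments only, whereas the value of foresight depends on the initial term. Without discounting, the probability that the integral stays positive is known for Brownian motion with drift \cite{Burkhardt} and for exponential random walks \cite{Vys}. With discounting, the linear Brownian case can be recast as a passage problem for an integrated Ornstein-Uhlenbeck process. Problems of that kind are solved by eigenfunction expansions in \cite{MW}, where products like (\ref{RB}) below also occur.

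In Section 3 we determine the initial term, with discounting and with arbitrary downward jumps of finite mean. The reward is $g(x)=x$ (the case $\gamma=0$) or an affine function of $e^{\gamma x}$. Let $\Psi$ be the Laplace exponent of the descending ladder process. The classical index involves only $\Psi(r,\cdot)$. Theorem \ref{thm WH} shows that hindsight brings in $\Psi$ along the whole ray $(rs,\gamma s)$, $s>0$, weighted by the fractional part of $s$. For $\gamma=0$, Theorem \ref{thm law} then gives the law of $\Gamma$ itself. To our knowledge both formulae are new.

Sections 4 and 5 apply these results to the two control problems of \cite{Sexton}. From any starting point at or below break-even, foresight multiplies the gain from control by one explicit constant $R$. Theorem \ref{thm extremal} shows that, for the quadratic follower, Brownian motion is the unique minimiser of $R$ among centred spectrally negative processes.

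The remainder of this section sets out the framework. We write $\overline X$ for the running supremum and $T_l=\inf\{t\geq0\,|\,X_t>l\}$.

\medskip
\noindent\textbf{Assumptions}.
\begin{enumerate}
\item[1)] $X$ has no positive jumps, its paths are not monotone, and $\mu=E[X_1]$ is finite. We put $\psi(z)=\log E[e^{zX_1}]$ for $z\geq0$, and $\Phi(q)$ is the largest root of $\psi=q$.
\item[2)] For some $\gamma\geq0$, $g(x)=(e^{\gamma x}-1)/\gamma$, read as $g(x)=x$ when $\gamma=0$.
\item[3)] $\psi(\gamma)<r$. This is automatic when $\gamma=0$.
\end{enumerate}

We call $X$ \emph{simple} if $ct-X_t$ is an increasing compound Poisson process for some $c>0$. The assumptions are in force throughout, except that Assumption 3 is waived for simple processes in Propositions \ref{prop path} and \ref{prop split} and in Steps 1--3 of the proof of Theorem \ref{thm WH}. We use repeatedly that $g(y)-g(l)=e^{\gamma l}g(y-l)$.

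The following facts can be found in \cite{Kyp}, Chapters 3, 6 and 8. The process $(T_l)_{l\geq0}$ is a possibly killed subordinator with exponent $\Phi$, so $\overline X_{T(r)}$ is exponential with rate $\Phi(r)$. The law of $X_{T(r)}$ is the convolution of those of $\overline X_{T(r)}$ and $\underline X_{T(r)}$. For $\alpha>0$ and $z\geq0$,
\begin{equation}
\Psi(\alpha,z):=\frac{\alpha-\psi(z)}{\Phi(\alpha)-z}=\mathrm{const}\cdot\exp\int_0^\infty E\left[e^{-t}-e^{-\alpha t+zX_t};X_t<0\right]\frac{dt}{t} \label{fristedt}
\end{equation}
is the Laplace exponent of a possibly killed bivariate subordinator, and $E[e^{z\underline X_{T(r)}}]=\Psi(r,0)/\Psi(r,z)$. Under the Esscher measure $P^\beta$, with density process $e^{\beta X_t-\psi(\beta)t}$, $X$ has exponent $\psi(\beta+\cdot)-\psi(\beta)$. Finally, if $\sigma^2$ is the Gaussian coefficient and $\nu$ is the L\'evy measure of $-X$, the L\'evy-Khintchine formula can be written as
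\begin{equation}
\psi(z)=\mu z+z^2G(z),\qquad G(z)=\frac{\sigma^2}{2}+\int_0^\infty e^{-zx}\int(y-x)^+\,\nu(dy)\,dx. \label{LK}
\end{equation}

For $t\in[0,\infty]$ let $u(t)=\int_0^te^{-rs}\,ds$ and $B(t)=\int_0^tg(X_s)e^{-rs}\,ds$. The value $B(\infty)$ exists in $(-\infty,\infty]$ and is finite under Assumption 3. The ratio $B/u$ is continuous on $[0,\infty]$ if it is given the value $0$ at $0$.

\begin{definition}
The pathwise index at time $t$ is the number $\Gamma_t$ such that
\[
g(\Gamma_t)=\inf_{v>t}\frac{B(v)-B(t)}{u(v)-u(t)}.
\]
We write $\Gamma=\Gamma_0\leq0$ and $\Theta_t=\sup_{s\leq t}\Gamma_s$, and $\rho\in[0,\infty]$ denotes the largest minimiser of $B/u$. The classical index is the constant $\kappa$ such that $g(\kappa)=E[g(\underline X_{T(r)})]$.
\end{definition}

\begin{remark}
A control will mean any non-negative, increasing, right-continuous process $\theta$, with $\theta_{0-}=0$. It need not be adapted unless we say so. We do not impose the square integrability required in \cite{Sexton}.
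\end{remark}

\section{Pathwise stopping problems}

For $l\in\mathbb R$, let $\tau(l)$ be the largest minimiser on $[0,\infty]$ of $A^l=B-g(l)u$. When $B(\infty)$ is finite, $\tau(l)$ attains
\[
N(l)=\max_{0\leq t\leq\infty}\int_t^\infty(g(X_s)-g(l))e^{-rs}\,ds .
\]
A superscript $[s]$ means that a quantity is computed from the path $X^{[s]}_t=X_{s+t}-X_s$. The first result is deterministic.

\begin{proposition}\label{prop path}
\begin{enumerate}
\item[(a)] $\tau$ is increasing and right-continuous, and $A^l$ has a unique minimiser for all but countably many $l$. We have $\tau(l)=0$ for $l<\Gamma$, $\tau(\Gamma)=\rho$, and $\tau(l)>0$ for $l>\Gamma$. Moreover, $\Theta_t=\sup\{l\,|\,\tau(l)\leq t\}$ and $\tau(l)=\inf\{t\,|\,\Theta_t>l\}$.
\item[(b)] If $l\geq\Gamma$ and $\tau(l)<\infty$ then $X_{\tau(l)}=l$. If $s\leq\tau(l)$ is finite then $\tau(l)=s+\tau^{[s]}(l-X_s)$. If $l\geq0$ then $T_l\leq\tau(l)$.
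\item[(c)] $\min A^l=-\int_{-\infty}^lu(\tau(m))\,dg(m)$. Under Assumption 3, $rN(l)=\int_l^\infty e^{-r\tau(m)}\,dg(m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) For $l<m$ the difference $A^l-A^m$ is strictly increasing, so every minimiser of $A^l$ is at most every minimiser of $A^m$. Also, a limit of minimisers of $A^m$ as $m\to l$ minimises $A^l$. This proves the first sentence. The second follows from $A^l=u\,(B/u-g(l))$. Next, $\Gamma_s\geq l$ means that $A^l\geq A^l(s)$ on $[s,\infty]$. This holds for some $s\leq t$ exactly when $A^l$ has a minimiser in $[0,t]$, which gives the last sentence.

(b) If $t=\tau(l)\in(0,\infty)$, minimality gives $X_{t-}\leq l\leq X_t$. There are no positive jumps, so $X_t=l$. If $\tau(l)=0$ and $l\geq\Gamma$, then $l=\Gamma$ and $\rho=0$, so $l=0=X_0$. The second claim holds because $A^l(s+\cdot)-A^l(s)$ is a positive multiple of $(A^{l-X_s})^{[s]}$. The third holds because $A^l$ decreases on $[0,T_l]$.

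(c) As a function of $g(l)$, $\min A^l$ is concave with supergradient $-u(\tau(l))$, and it vanishes for $l\leq\Gamma$. Likewise $N(l)$ is convex with subgradient $-e^{-r\tau(l)}/r$, and it tends to zero as $l\to\infty$ by dominated convergence.
\end{proof}

\medskip

General processes will be approximated by simple ones. Let $X^{(n)}$ have mean $\mu$ and no Gaussian part, and let $\nu$ be replaced by $\nu|_{(1/n,\infty)}+(1+\sigma^2n^2)\delta_{1/n}$. Then $\psi^{(n)}\to\psi$ pointwise, and $X^{(n)}$ is simple for large $n$. Define
\[
C(q)=E[e^{-q\tau(0)}],\quad q>0,\qquad\qquad \pi=P(\tau(0)=0).
\]
Part (a) below is the discounted counterpart of Bertoin's theorem \cite{Bertoin}, and the idea of splitting the path at $\tau(l)$ is taken from there.

\begin{proposition}\label{prop split}
Let $q>0$ and $\beta=\Phi(q)$, and let $T'$ be an independent copy of $(T_l)_{l\geq0}$.
\begin{enumerate}
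\item[(a)] $(\Gamma,\rho,(\tau(\Gamma+l))_{l\geq0})$ has the law of $(\Gamma,\rho,(\rho+T'_l)_{l\geq0})$. In particular, $C(q)=E[e^{\beta\Gamma-q\rho}]$ and $E[e^{-q\tau(l)}]=C(q)e^{-\beta l}$ for $l\geq0$.
\item[(b)] If $X$ is simple or $\gamma=0$, then $C(q)E^\beta[f(\Gamma,\rho)]=E[e^{\beta\Gamma-q\rho}f(\Gamma,\rho)]$ for measurable $f\geq0$.
\item[(c)] If $X$ is simple, then $\pi>0$ and $C(q)=\pi/\pi^\beta$, where $\pi^\beta=P^\beta(\tau(0)=0)$.
\item[(d)] Under Assumption 3, $C^{(n)}(q)\to C(q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Step 1: Suppose that $X$ is simple. Fix $l$, let $\sigma_1<\sigma_2<\cdots$ be the times $t\geq0$ at which $X_t=l$, and let $\Omega_k$ be the event that $\sigma_k$ is finite and minimises $A^l$ over $[0,\sigma_k]$. By Proposition \ref{prop path}, $\{\Gamma\leq l,\tau(l)<\infty\}$ is the disjoint union of the events
\[
\{\tau(l)=\sigma_k<\infty\}=\Omega_k\cap\{\tau^{[\sigma_k]}(0)=0\}.
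\]
On the $k$th event, each $\tau(m)$ with $m\leq l$ is the largest minimiser of $A^m$ over $[0,\sigma_k]$. So a functional $H\geq0$ of $(\tau(m))_{m\leq l}$ agrees there with a functional $H_k$ of the path stopped at $\sigma_k$. The strong Markov property gives
\begin{equation}
E\big[Hf(X^{[\tau(l)]});\Gamma\leq l,\tau(l)<\infty\big]=E[f(X);\tau(0)=0]\sum_kE[H_k;\Omega_k]. \label{split}
\end{equation}
If there is no jump up to time $t$, then $B(\infty)\geq\int_0^tg(cs)e^{-rs}ds-e^{-rt}\int_0^\infty g(X^{[t]}_s)^-e^{-rs}ds$. Taking $t$ large shows that $B(\infty)>0$, and hence $\tau(0)<\infty$, with positive probability. Thus $\pi>0$.

Put $Q=P(\,\cdot\,|\,\tau(0)=0)$. By (\ref{split}) and Proposition \ref{prop path}(b), $(\tau(l))_{l\geq0}$ is a possibly killed subordinator under $Q$, and $E[e^{-q\tau(l)}]=C(q)E_Q[e^{-q\tau(l)}]$. On the other hand, $\tau(l)=T_l+\tau^{[T_l]}(0)$ gives $E[e^{-q\tau(l)}]=C(q)e^{-\beta l}$. So this subordinator has exponent $\Phi$. Now let $L_j=\lceil j\Gamma\rceil/j$. Applying (\ref{split}) at each possible value of $L_j$ shows that $(\Gamma,\rho,\tau(L_j+\cdot))$ has the law of $(\Gamma,\rho,\tau(L_j)+T')$. Letting $j\to\infty$ proves (a), by right-continuity.

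Take $l=0$ in (\ref{split}). Since $X_{\sigma_k}=0$,
\[
E[He^{-q\tau(0)}]=\pi\sum_kE[H_ke^{-q\sigma_k};\Omega_k]=\pi\sum_kE^\beta[H_k;\Omega_k]=\frac{\pi}{\pi^\beta}E^\beta[H].
\]
The last equality is (\ref{split}) under $P^\beta$, where $X$ drifts to $+\infty$ and so $\tau(0)<\infty$. The choice $H=1$ proves (c). The choice $H=f(\Gamma,\rho)$, together with (a), proves (b).

Step 2: Let $X$ be general. We may realise the processes so that $X^{(n)}\to X$ almost surely in the Skorokhod topology. We have $\psi^{(n)}\to\psi$ and $\psi(\gamma)<r$, and the means are bounded. Hence $E\int_t^\infty|g(X_s^{(n)})|e^{-rs}ds\to0$ as $t\to\infty$, uniformly in large $n$. So $B^{(n)}\to B$ uniformly on $[0,\infty]$ in probability, and by passing to subsequences we may assume that this holds almost surely. As $X$ is continuous at $0$, also $B^{(n)}/u\to B/u$ uniformly.

It follows that $\Gamma^{(n)}\to\Gamma$ and $\limsup\rho^{(n)}\leq\rho$. By Proposition \ref{prop path}(a) and Fubini's theorem, for almost every $l>0$ we also have $\tau^{(n)}(\Gamma^{(n)}+l)\to\tau(\Gamma+l)$ almost surely. For such $l$, Step 1 gives
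\[
E[e^{-\rho^{(n)}}]\,e^{-l\Phi^{(n)}(1)}\to E[e^{-\tau(\Gamma+l)}].
\]
Letting $l\downarrow0$ shows that $E[e^{-\rho^{(n)}}]\to E[e^{-\rho}]$. Together with $\limsup\rho^{(n)}\leq\rho$, this gives $\rho^{(n)}\to\rho$ in probability in $[0,\infty]$. Hence (a) passes to the limit, and (d) follows. When $\gamma=0$ the same argument applies to the $\beta$-Esscher transforms of $X^{(n)}$ and $X$. So (b), with $\psi^{(n)}(\beta)$ in place of $q$, passes to the limit for bounded continuous $f$, which suffices.
\end{proof}

\medskip

The next result compares stopping with and without hindsight. Put
\begin{equation}
R=C(r)e^{-\Phi(r)\kappa}. \label{R}
\end{equation}
The adapted half is known (see \cite{Sexton}, Section 3), and we include its short proof.

\begin{proposition}\label{prop stop}
For $l\geq0$, with the supremum taken over stopping times,
\[
E[N(l)]=\frac{C(r)e^{-(\Phi(r)-\gamma)l}}{r(\Phi(r)-\gamma)}=R\,\sup_\sigma E\left[\int_\sigma^\infty(g(X_s)-g(l))e^{-rs}\,ds\right].
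\]
The supremum is attained by $T_{l-\kappa}$. If $E[g(X_1)]\geq0$, then $1\leq R<e$.
\end{proposition}

\begin{proof}
Write $\beta=\Phi(r)>\gamma$. The first equality follows from Propositions \ref{prop path}(c) and \ref{prop split}(a). The payoff of $\sigma$ is $E[e^{-r\sigma}v(X_\sigma);\sigma<\infty]$, where by the Wiener-Hopf factorisation
\[
v(y)=\frac1rE\big[g(y+\kappa+\overline X_{T(r)})-g(l)\big]=\frac{\beta}{r}e^{\beta(y+\kappa)}\int_{y+\kappa}^\infty(g(m)-g(l))e^{-\beta m}\,dm.
\]
The function $e^{-\beta y}v(y)$ is largest at $y=l-\kappa\geq0$, where it equals $e^{\beta\kappa-(\beta-\gamma)l}/(r(\beta-\gamma))$. Since $e^{\beta X_t-rt}$ is a positive martingale, this number bounds the payoff, and $T_{l-\kappa}$ attains it. Clearly $R\geq1$.

Next, $rE[N(0)]\leq E[g(X_{T(r)})^+]$, and $P(X_{T(r)}>m)=e^{-\beta m}E[e^{\beta\underline X_{T(r)}}]$ for $m\geq0$. Hence $C(r)\leq E[e^{\beta\underline X_{T(r)}}]<1$. Suppose that $E[g(X_1)]\geq0$. If $\gamma=0$, then $\kappa=\mu/r-1/\beta\geq-1/\beta$, so $R<e$. If $\gamma>0$, then $C(r)\leq e^{\gamma\kappa}$ and $e^{\gamma\kappa}=\Psi(r,0)/\Psi(r,\gamma)\geq1-\gamma/\beta$. Thus $R\leq(1+\frac{\gamma}{\beta-\gamma})^{(\beta-\gamma)/\gamma}<e$.
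\end{proof}

\section{Law of the pathwise index}

We now compute $C(q)$. Let $\{s\}$ be the fractional part of $s$, and define
\begin{gather*}
h(v)=\frac1v-\frac1{e^v-1}=v\int_0^\infty\{s\}e^{-sv}\,ds,\qquad U_t=rt-\gamma X_t,\\
D_q(s)=\log\frac{\Psi(q+rs,\Phi(q)+\gamma s)}{\Psi(rs,\gamma s)},\qquad
\chi=\int_0^{\Phi(0)}\int_0^{-\psi(z)/z}\frac{da}{r+\gamma a}\,dz.
\end{gather*}
The constant $\chi$ vanishes when $\mu\geq0$.

\begin{theorem}\label{thm WH}
Under Assumptions 1--3, for every $q>0$,
\begin{align}
\log C(q)&=-\chi+\int_0^\infty\{s\}D_q'(s)\,ds \label{WH1}\\
&=-\chi-\int_0^\infty E\left[h(U_t)\big(1-e^{\Phi(q)X_t-qt}\big);X_t<0\right]\frac{dt}{t}. \label{WH2}
\end{align}
Moreover, the probability that $B>0$ on $(0,\infty]$, or equivalently that $\rho=0$, is
\begin{equation}
\pi=\exp\left(-\chi-\int_0^\infty E[h(U_t);X_t<0]\frac{dt}{t}\right). \label{pi}
\end{equation}
\end{theorem}

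\begin{proof}
Steps 1--3 prove (\ref{pi}) for a simple process with drift $c$ and jump rate $\Lambda$. The method is to differentiate with respect to the drift, a device also used in \cite{Vys}. Step 4 deduces the theorem.

Step 1: We embed the problem in a family. Let $\pi(a)$ be the probability of
\[
\mathcal E_a=\left\{\int_0^t(g(X_s)-g(-as))e^{-rs}\,ds>0\ \text{ for all }t\in(0,\infty]\right\}.
\]
The integrand equals $g(X_s+as)e^{-r_as}$, where $r_a=r+\gamma a$. So $\mathcal E_a$ is the event $\{\tau(0)=0\}$ for the process $X_t+at$ and the rate $r_a$. A subscript $a$ will refer to this pair, and changing the pair by $a$ and then by $a'$ amounts to changing it by $a+a'$. The events $\mathcal E_a$ increase with $a$. Also $\pi(a)\to1$ as $a\to\infty$, because $\inf_{t>0}X_t/t>-\infty$.

The identity $c\Phi(q)-q=\int(1-e^{-\Phi(q)y})\nu(dy)$ shows that
\[
\Phi(q)=\frac qc+\int_{(0,\infty]}(1-e^{-qt})\,\Pi(dt),
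\]
where $\Pi$ has total mass $\lambda=\Lambda/c$ and $\Pi(\{\infty\})=\Phi(0)$. Put
\[
\eta(t)=\frac{1}{u(t)}\int_0^tse^{-rs}\,ds=t\,h(rt),\qquad\eta(\infty)=\frac1r.
\]

Step 2: We show that, when $0<\delta\leq c/2$ and $\gamma\delta\leq r/2$,
\begin{equation}
1-\frac{\pi(-\delta)}{\pi(0)}\leq\frac{4\lambda\delta}{r},\qquad\text{and}\qquad\lim_{\delta\downarrow0}\frac1\delta\left(1-\frac{\pi(-\delta)}{\pi(0)}\right)=\int_{(0,\infty]}\eta\,d\Pi. \label{deriv}
\end{equation}
The ratio here is $Q(\mathcal E_{-\delta})$, where $Q=P(\,\cdot\,|\,\mathcal E_0)$, and we work under $Q$. By Proposition \ref{prop split}(a), $\Theta$ has the law that $\overline X$ has under $P$. It rises at speed $c$ to an exponential height $H$ of rate $\lambda$. It rests there for an independent time $\xi$ with law $\Pi/\lambda$, until $t_1=H/c+\xi=\tau(H)$. If $\xi<\infty$, it then starts afresh.

By Proposition \ref{prop path}(c), $B(t)\geq\int_0^l(u(t)-u(\tau(m)))\,dg(m)$ for $l\geq0$, with equality at $t=\tau(l)$. The supremum over $l$ of the right-hand side is $\int_0^tg(\Theta_s)e^{-rs}ds$. Therefore, with $F(t)=\int_0^t(g(\Theta_s)-g(\delta s))e^{-rs}ds$,
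\begin{equation}
\{F>0\text{ on }(0,\infty]\}\subseteq\mathcal E_{-\delta}\subseteq\{F(t_1)>0\}. \label{sandwich}
\end{equation}

Call a time $t$ \emph{safe} if $\Theta_t\geq\delta t+2\delta/r$. If $t$ is safe, then $F\geq F(t)$ on $[t,\infty]$. Indeed, $F(t+v)-F(t)$ is at least a positive multiple of $\int_0^v(g(2\delta/r)-g(\delta s))e^{-rs}ds$. As a function of $v$, this integral first increases and then decreases to
\[
\frac{g(2\delta/r)}{r}-\frac{\delta}{r(r-\gamma\delta)}\geq0.
\]
Now $F>0$ on $(0,H/c]$, and $H/c$ is safe if $H\geq4\delta/r$. This proves the inequality in (\ref{deriv}).

For the limit, set $H=\delta v$, and let $\delta\downarrow0$ with $v$, $\xi$ and the increments of $\Theta$ after $t_1$ held fixed. Then
\[
F(t_1)/\delta\to\int_0^\xi(v-s)e^{-rs}\,ds=u(\xi)(v-\eta(\xi)).
\]
If $v<\eta(\xi)$, the right-hand event in (\ref{sandwich}) therefore fails for small $\delta$. Suppose that $v>\eta(\xi)$. On $[0,t_1]$ the function $F$ first increases and then decreases, so it is positive on $(0,t_1]$ for small $\delta$. If $\xi<\infty$, then after $t_1$ the process $\Theta$ rises at speed $c$ for a fixed positive time. For small $\delta$ it thus reaches a safe time within $O(\delta)$, while $F$ changes by $O(\delta^2)$. So the left-hand event in (\ref{sandwich}) holds for small $\delta$. Since $\eta\leq1/r$, bounded convergence gives
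\[
\frac{Q(\mathcal E_{-\delta}^c)}{\delta}=\int_0^{4/r}\lambda e^{-\lambda\delta v}Q(\mathcal E^c_{-\delta}\,|\,H=\delta v)\,dv\to\lambda E_Q[\eta(\xi)],
\]
which completes the proof of (\ref{deriv}).

Step 3: Apply (\ref{deriv}) to each pair with $a\geq0$. The inequality, together with $\pi(0)>0$, shows that $\log\pi(a)$ is Lipschitz on $[0,\infty)$. The limit identifies its left derivative. Hence
\begin{equation}
-\log\pi=\int_0^\infty\frac{\Phi_a(0)}{r_a}\,da+\int_0^\infty\int_{(0,\infty)}t\,h(r_at)\,\Pi_a(dt)\,da. \label{integrated}
\end{equation}
The first term is $\chi$, since $0<z<\Phi_a(0)$ exactly when $\psi(z)+az<0$.

For the second term, take $s>0$ with $rs\neq\psi(\gamma s)$, which excludes at most one value. The number $z=\Phi_a(r_as)$ solves $\psi(z)+a(z-\gamma s)=rs$. So $z\neq\gamma s$ and $\partial_az=-(z-\gamma s)\Phi_a'(r_as)$. As $\Psi_a(r_as,\gamma s)=(rs-\psi(\gamma s))/(z-\gamma s)$, we find that
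\begin{equation}
\partial_a\log\Psi_a(r_as,\gamma s)=\Phi_a'(r_as). \label{flow}
\end{equation}
The variable $U_t$ is the same for every pair, so by (\ref{fristedt})
\[
\ell_a(s):=\partial_s\log\Psi_a(r_as,\gamma s)=\int_0^\infty E[U_te^{-sU_t};X_t<-at]\frac{dt}{t}.
\]
This decreases to zero as $a\to\infty$. Differentiating (\ref{flow}) in $s$ and integrating in $a$ gives
\[
\ell_0(s)=-\int_0^\infty r_a\Phi_a''(r_as)\,da=\int_0^\infty\int_{(0,\infty)}r_at^2e^{-r_ast}\,\Pi_a(dt)\,da.
\]
Integrate both expressions for $\ell_0$ against $\{s\}\,ds$. By Tonelli's theorem, the second term in (\ref{integrated}) equals $\int_0^\infty E[h(U_t);X_t<0]\,dt/t$. This proves (\ref{pi}) for simple processes.

Step 4: For simple $X$, apply (\ref{pi}) under $P$ and under $P^{\Phi(q)}$, where the mean is positive. Proposition \ref{prop split}(c) then gives (\ref{WH2}). For any $X$, (\ref{fristedt}) gives
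\[
D_q(s)=\int_0^\infty E\left[e^{-sU_t}\big(1-e^{\Phi(q)X_t-qt}\big);X_t<0\right]\frac{dt}{t}.
\]
So $D_q$ decreases to zero, and the right-hand sides of (\ref{WH1}) and (\ref{WH2}) agree. By Proposition \ref{prop split}(d), it remains to pass to the limit along $X^{(n)}$ in the right-hand side of (\ref{WH1}).

The function $s\mapsto\Psi(rs,\gamma s)$ is concave and non-negative, and $\Psi$ is increasing. Hence $0\leq D_q(s)\leq D_q(1)-\log s$ for $s\leq1$. For an integer $M\geq1$,
\begin{equation}
\int_0^M\{s\}D_q'(s)\,ds=\sum_{k=1}^MD_q(k)-\int_0^MD_q(s)\,ds,\qquad\left|\int_M^\infty\{s\}D_q'(s)\,ds\right|\leq D_q(M). \label{EM}
\end{equation}
Since $D^{(n)}_q\to D_q$ pointwise, these bounds give convergence of the integrals. Also $\chi^{(n)}\to\chi$ by bounded convergence, because $-\psi^{(n)}(z)/z\leq|\mu|$ and $\Phi^{(n)}(0)$ is bounded. This proves (\ref{WH1}) and (\ref{WH2}). Letting $q\to\infty$ in (\ref{WH2}) gives (\ref{pi}) in general.
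\end{proof}

\begin{remark}
If $X$ is simple, $\mu>0$ and $\gamma=0$, then (\ref{pi}) tends to $\sqrt{\mu/c}$ as $r\downarrow0$, because $h(0+)=1/2$. This is the square root of the probability that $X$ itself stays positive. A similar square root appears in \cite{Vys}.
\end{remark}

Theorem \ref{thm WH} gives $E[e^{w\Gamma-q\rho}]$ on the curve $w=\Phi(q)$. For linear rewards, these values determine all the others.

\begin{theorem}\label{thm law}
Suppose that Assumption 1 holds and $g(x)=x$. Fix $w,q\geq0$, and put $q_m=q+mr$ and $\beta_m=\Phi(q_m)$. When $q=0$, take instead $\beta_0=0$, $C(0)=1$ and $e^{-q\rho}=1$. Let
\[
b_0=1,\qquad b_m=\frac{(\beta_0-w)(\beta_m-w)^{m-1}}{\prod_{k=0}^{m-1}(\beta_m-\beta_k)}\quad(m\geq1).
\]
Then, with $C$ given by Theorem \ref{thm WH},
\begin{equation}
E[e^{w\Gamma-q\rho}]=\sum_{m=0}^\infty b_m\,C(q_m)\exp\left(\frac1r\int_{\beta_m}^w\frac{\psi(v)-q_m}{v-\beta_m}\,dv\right), \label{series}
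\end{equation}
and the series converges absolutely.
\end{theorem}

\begin{proof}
Step 1: We reduce (\ref{series}) to an identity between functions. Write $E_m$ for $E^{\beta_m}$, and set
\[
Z=rB(\infty)=\int_0^\infty e^{-rt}\,dX_t,\qquad I=\int_0^\infty e^{-rT_l}\,dl=r\int_0^\infty\overline X_te^{-rt}\,dt\geq Z.
\]
For $z\geq0$, independence of increments gives
\begin{equation}
\log E_m[e^{(z-\beta_m)Z}]=\int_0^\infty\big(\psi(\beta_m+(z-\beta_m)e^{-rt})-q_m\big)\,dt=\frac1r\int_{\beta_m}^z\frac{\psi(v)-q_m}{v-\beta_m}\,dv. \label{Z}
\end{equation}
Under $P^{\beta_m}$ the subordinator $(T_l)$ has exponent $\Phi(q_m+\cdot)-\beta_m$. Writing $I^n$ as $n!$ times an integral over $l_1<\dots<l_n$ gives the standard formula $E_m[I^n]=n!/\prod_{k=1}^n(\beta_{m+k}-\beta_m)$ (see \cite{BY}). Hence
\begin{equation}
f_m(y):=y^mE_m[e^{(w-\beta_m)yI}]=\sum_{n\geq m}\frac{(\beta_m-w)^{n-m}}{\prod_{k=m+1}^n(\beta_m-\beta_k)}\,y^n \label{fm}
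\end{equation}
is entire.

Proposition \ref{prop path}(c) with $l=\Gamma$ reads $Z=\Gamma+\int_\Gamma^\infty e^{-r\tau(l)}dl$. So by Proposition \ref{prop split}(a), under $P^{\beta_m}$ the variable $Z$ has the law of $\Gamma+e^{-r\rho}I'$, where $I'$ is an independent copy of $I$. Proposition \ref{prop split}(b), which is not needed when $q_m=0$, now gives
\[
C(q_m)E_m[e^{(w-\beta_m)Z}]=E[e^{w\Gamma-q\rho}f_m(e^{-r\rho})].
\]
These expectations are finite, $f_m\geq0$ on $[0,1]$, and the $b_m$ eventually have one sign. By monotone convergence, it therefore suffices to prove that
\begin{equation}
\sum_{m\geq0}b_mf_m(y)=1 \label{abel}
\end{equation}
almost surely at $y=e^{-r\rho}$. In the estimates below we consider only $m\geq1$ with $\beta_m\geq w+1$.

Step 2: We prove (\ref{abel}) near zero. By (\ref{LK}), $z\psi'(z)\leq2\psi(z)-\mu z$. As $\psi(z)/z$ is increasing, there is $a\geq1$ such that
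\begin{equation}
z\psi'(z)\leq a\psi(z)\qquad\text{for }z\geq\beta_1. \label{growth}
\end{equation}
By convexity, for $0\leq k<n$ we have $\beta_n-\beta_k\geq(n-k)r/\psi'(\beta_n)\geq\varepsilon\beta_n(n-k)/n$, where $\varepsilon=r/(a(q+r))$. It follows that
\[
|b_m|\leq|\beta_0-w|(e/\varepsilon)^m,\qquad|f_m(y)|\leq|y|^m\sum_{j\geq0}\binom{m+j}{j}\frac{|y|^j}{\varepsilon^j}=\frac{|y|^m}{(1-|y|/\varepsilon)^{m+1}}
\]
for $|y|<\varepsilon$. So the series in (\ref{abel}) converges uniformly on a small complex disc. Its constant term is $1$. By (\ref{fm}), the coefficient of $y^n$ for $n\geq1$ is
\[
(\beta_0-w)\sum_{m=0}^n\frac{(\beta_m-w)^{n-1}}{\prod_{0\leq k\leq n,\,k\neq m}(\beta_m-\beta_k)}.
\]
The sum is an $n$th divided difference of a polynomial of degree $n-1$, so it vanishes. (This is an inverse relation of the kind studied in \cite{GH}.)

Step 3: We extend (\ref{abel}) to $[0,1)$. Let $0<y\leq1$ and $z=\beta_m-y(\beta_m-w)$. Since $I\geq Z$,
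\begin{equation}
|b_m|f_m(y)\leq\frac{|\beta_0-w|}{\beta_m-w}W_m(z),\qquad W_m(z):=\frac{(\beta_m-z)^mE_m[e^{(z-\beta_m)Z}]}{\prod_{k<m}(\beta_m-\beta_k)}. \label{W}
\end{equation}
By (\ref{Z}),
\begin{equation}
(\log W_m)'(z)=\frac{q-\psi(z)}{r(\beta_m-z)}, \label{Wprime}
\end{equation}
so the maximum of $W_m$ on $[0,\beta_m)$ is at $\Phi(q)$. Let $\omega(s)=-\log(\beta_m-\Phi(q+rs))$ for $0\leq s<m$. Concavity of $\Phi$ gives $\omega'(s)\geq1/(m-s)$. Substituting $v=\Phi(q+rs)$ in (\ref{Z}) and using $\beta_0\leq\Phi(q)$, we obtain
\begin{align*}
\log W_m(\Phi(q))&\leq\sum_{k=0}^{m-1}(\omega(k)-\omega(0))-\int_0^m(m-s)\omega'(s)\,ds\\
&=-\int_0^m\{m-s\}\omega'(s)\,ds\leq-\int_0^m\frac{\{s\}}{s}\,ds=\log\frac{m^me^{-m}}{m!}.
\end{align*}
Thus $W_m\leq m^{-1/2}$ on $[0,\beta_m)$.

Now fix $\delta\in(0,1/2)$ and let $y\leq1-2\delta$, so that $z\geq2\delta\beta_m$. Once $\delta\beta_m\geq\beta_1$, (\ref{growth}) gives $\psi(\delta\beta_m)\geq\delta^aq_m$. Integrating (\ref{Wprime}) over $[\delta\beta_m,2\delta\beta_m]$ then yields $\log W_m(z)\leq q/r-\delta^{a+1}m$. For complex $y$ with positive real part, $|f_m(y)|\leq(|y|/\mathrm{Re}\,y)^mf_m(\mathrm{Re}\,y)$. Hence the series in (\ref{abel}) converges uniformly on the sector
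\[
0<\mathrm{Re}\,y<1-2\delta,\qquad|y|<e^{\delta^{a+1}/2}\,\mathrm{Re}\,y.
\]
By analytic continuation, (\ref{abel}) holds on $[0,1)$.

Step 4: It remains to consider $y=1$. If $\psi(z)/z$ is bounded, then $\beta_m$ grows linearly. By (\ref{W}) the terms of (\ref{abel}) are then $O(m^{-3/2})$ uniformly on $[0,1]$, so (\ref{abel}) extends to $y=1$ by continuity. Otherwise $\Psi(\alpha,0)\to\infty$ as $\alpha\to\infty$, and (\ref{fristedt}) forces $\int_0^1P(X_t<0)\,dt/t=\infty$. In that case (\ref{pi}) shows that $\rho>0$ almost surely, so the value $y=1$ is not needed.
\end{proof}

\begin{example}[Brownian motion]\label{ex BM}
Let $\gamma=0$, $r=1$ and $\psi(z)=z^2$. Then $\Psi(\alpha,z)=\sqrt\alpha+z$ and $D_q(s)=\operatorname{arsinh}\sqrt{q/s}$, so $\int_0^MD_q(s)\,ds=2\sqrt{qM}-q+o(1)$. By (\ref{EM}), with $\zeta$ the Riemann zeta function,
\[
C(q)=e^{q+\zeta(1/2)\sqrt q}\prod_{k\geq1}\left(\sqrt{q/k}+\sqrt{1+q/k}\right)e^{-\sqrt{q/k}}.
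\]
Theorem \ref{thm law} gives
\[
E[e^{w\Gamma}]=e^{w^2/2}\left(1-w\sum_{m\geq1}C(m)\frac{(\sqrt m-w)^{m-1}e^{w\sqrt m-3m/2}}{\prod_{k=0}^{m-1}(\sqrt m-\sqrt k)}\right).
\]
\end{example}

\section{Monotone follower problems}

In this section $\gamma=0$. For $x\in\mathbb R$ and $K\geq0$, consider the cost
\[
J(\theta)=E\left[\int_0^\infty\frac12(x+X_t-\theta_t)^2e^{-rt}\,dt+K\int_{[0,\infty)}e^{-rt}\,d\theta_t\right].
\]
When $X$ has finite variance, the gain $J(0)-J(\theta)$ equals
\begin{equation}
E\left[\int_0^\infty\Big((x-rK+X_t)\theta_t-\frac12\theta_t^2\Big)e^{-rt}\,dt\right], \label{gain}
\end{equation}
and we take (\ref{gain}) as the definition of the gain in general. Let $V^*(x)$ be its supremum over all controls and $V(x)$ its supremum over adapted controls. The break-even level is $x=rK$, where the initial marginal saving equals the interest on the cost of control.

\begin{theorem}\label{thm follower}
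Under Assumption 1, for every $x$ the control $\theta^*_t=(x-rK+\Theta_t)^+$ attains $V^*(x)$, and
\[
V^*(x)=\frac1{2r}E\left[\big((x-rK+\Theta_{T(r)})^+\big)^2\right].
\]
The law of $\Theta_{T(r)}$ is given by (\ref{series}) and
\begin{equation}
E[e^{w\Theta_{T(r)}}]=E[e^{w\Gamma}]+\frac{w}{\Phi(r)-w}E[e^{w\Gamma-r\rho}],\qquad0\leq w<\Phi(r). \label{Theta}
\end{equation}
If $x\leq rK$, then
\[
V^*(x)=\frac{C(r)}{r\Phi(r)^2}e^{\Phi(r)(x-rK)}=R\,V(x).
\]
\end{theorem}

\begin{proof}
For $l>rK-x$, let $\sigma(l)=\inf\{t\,|\,\theta_t>l+x-rK\}$. Then (\ref{gain}) equals
\[
\int_{rK-x}^\infty E\left[\int_{\sigma(l)}^\infty(X_t-l)e^{-rt}\,dt\right]dl.
\]
Fubini's theorem applies because the positive part of the integrand is integrable, $X_{T(r)}$ having an exponential right tail. The expectation is at most $E[N(l)]$. Equality holds for $\theta^*$, since then $\sigma(l)=\tau(l)$. By Proposition \ref{prop path}, $rE[N(l)]=E[(\Theta_{T(r)}-l)^+]$, which gives the first formula.

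By Proposition \ref{prop split}(a), $P(\Theta_{T(r)}>\Gamma+l\,|\,\Gamma,\rho)=e^{-r\rho-\Phi(r)l}$ for $l\geq0$, which gives (\ref{Theta}). If $x\leq rK$, only levels $l\geq0$ occur. For adapted $\theta$ each $\sigma(l)$ is a stopping time, and the adapted control $(x-rK+\kappa+\overline X_t)^+$ has $\sigma(l)=T_{l-\kappa}$. The last claim follows by integrating Proposition \ref{prop stop} over $l$.
\end{proof}

\medskip

If $\mu=0$, then $\kappa=-1/\Phi(r)$ and $R=eC(r)$. For $x\leq rK$ the adapted gain then depends on $X$ only through $\Phi(r)$. The gain with hindsight depends on more, and the next result finds its extremes. By Example \ref{ex BM} and scaling, every driftless Brownian motion has $R$ equal to
\begin{equation}
R_B=e^{2+\zeta(1/2)}\prod_{k\geq1}\frac{1+\sqrt{k+1}}{\sqrt k}\,e^{-1/\sqrt k}=1.1894\ldots \label{RB}
\end{equation}

\begin{theorem}\label{thm extremal}
Suppose that Assumption 1 holds, $\mu=0$ and $x\leq rK$. Then
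\[
R_B\,V(x)\leq V^*(x)<e\,V(x).
\]
Equality holds on the left if and only if $X$ is a multiple of Brownian motion. The constant $e$ cannot be lowered.
\end{theorem}

\begin{proof}
Step 1: The upper bound follows from Proposition \ref{prop stop}. For its sharpness, take $X_t=t-nY_{t/n}$, where $Y$ is a standard Poisson process. As $n\to\infty$, $\Phi(r)\to r$ and $B(\infty)\to1/r^2$ almost surely. Since $C(r)=r\Phi(r)E[N(0)]\geq r\Phi(r)E[B(\infty)^+]$, Fatou's lemma gives $C(r)\to1$. Thus $R\to e$.

Step 2: Put $\varphi(s)=\Phi(rs)$, so that $D_r(s)=\log\varphi(s)-\log(\varphi(s+1)-\varphi(1))$. Truncate the integral in (\ref{WH1}) at an integer $M$, and shift the variable by one in the second logarithm. The shift leaves $\{s\}$ unchanged. By concavity of $\varphi$, the resulting integral over $[M,M+1]$ is at most $1/(M-1)$. Hence
\begin{equation}
\log C(r)=\int_0^1\frac{s\varphi'(s)}{\varphi(s)}\,ds-\int_1^\infty\{s\}\frac{\varphi(1)\varphi'(s)}{\varphi(s)(\varphi(s)-\varphi(1))}\,ds. \label{shifted}
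\end{equation}

Step 3: We show that $H(v)=1/\varphi(v^{-2})$ is convex. Fix $z>0$. The integrand $x\mapsto e^{-zx}\int(y-x)^+\nu(dy)$ in (\ref{LK}) is convex and decreases to zero. It therefore equals $\int(y-x)^+\nu_z(dy)$ for some measure $\nu_z$ on $(0,\infty)$. With $m_j=\int y^j\nu_z(dy)$,
\[
G(z)\geq\frac{m_2}{2},\qquad-G'(z)=\frac{m_3}{6},\qquad G''(z)=\frac{m_4}{12}.
\]
The Cauchy-Schwarz inequality $m_3^2\leq m_2m_4$ gives $2GG''\geq3(G')^2$, which says that $G^{-1/2}$ is concave. Consequently $y\mapsto yG(1/y)^{-1/2}=\psi(1/y)^{-1/2}$ is concave, and it is increasing. Since $H$ is the inverse of $\sqrt r$ times this function, $H$ is convex and increasing, with $H(0+)=0$.

Step 4: Let $v=s^{-1/2}$. Convexity of $H$ gives
\[
\frac{s\varphi'(s)}{\varphi(s)}=\frac{vH'(v)}{2H(v)}\geq\frac12,
\]
and, for $s>1$,
\[
\frac{\varphi(1)\varphi'(s)}{\varphi(s)(\varphi(s)-\varphi(1))}=\frac{v^3H'(v)}{2(H(1)-H(v))}\leq\frac{v^3}{2(1-v)}.
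\]
Both are equalities for Brownian motion, where $H$ is linear. So (\ref{shifted}) gives $R\geq R_B$. If $R=R_B$, then $\varphi(s)=\varphi(1)\sqrt s$ on $(0,1)$. In that case $\psi$ is a multiple of $z^2$ on an interval, and hence everywhere by analyticity.
\end{proof}

\section{Irreversible investment problems}

In this section $\gamma>0$. A firm that has added capacity $\theta_t$ earns profit at the rate $p(\theta_t)e^{\gamma(x+X_t)}$ and pays $K>0$ for each added unit. We assume that $p'$ is positive, continuous and strictly decreasing on $[0,\infty)$. Writing the cost of capacity as a flow of interest, the gain from a control is
\begin{equation}
E\left[\int_0^\infty\Big((p(\theta_t)-p(0))e^{\gamma(x+X_t)}-rK\theta_t\Big)e^{-rt}\,dt\right]. \label{invest}
\end{equation}
Again $V^*(x)$ and $V(x)$ denote the suprema over all controls and over adapted controls. The next result shows that, at or below break-even, their ratio does not depend on $p$, $K$ or $x$.

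\begin{theorem}\label{thm invest}
Suppose that Assumptions 1--3 hold, that $p'(0)e^{\gamma x}\leq rK$, and that
\[
M=\int_0^\infty\left(\frac{p'(z)e^{\gamma x}}{rK}\right)^{\Phi(r)/\gamma}dz<\infty.
\]
Then $\theta^*_t=\inf\{z\geq0\,|\,p'(z)e^{\gamma(x+\Theta_t)}\leq rK\}$ attains $V^*(x)$, and
\[
V^*(x)=\frac{\gamma KM}{\Phi(r)-\gamma}\exp\left(-\chi+\int_0^\infty\{s\}D_r'(s)\,ds\right)=R\,V(x).
\]
If in addition $\psi(\gamma)\geq0$, then $V^*(x)<eV(x)$.
\end{theorem}

\begin{proof}
Define $l(z)\geq0$ by $p'(z)e^{\gamma(x+l(z))}=rK$, and let $\sigma(z)=\inf\{t\,|\,\theta_t>z\}$. Then (\ref{invest}) equals
\[
\gamma rK\int_0^\infty e^{-\gamma l(z)}E\left[\int_{\sigma(z)}^\infty(g(X_t)-g(l(z)))e^{-rt}\,dt\right]dz.
\]
Fubini's theorem applies because the integral of the positive part is at most a multiple of $\int_0^\infty e^{-\Phi(r)l(z)}dz=M$. The control $\theta^*$ has $\sigma(z)=\tau(l(z))$. Replacing $\Theta_t$ by $\kappa+\overline X_t$ gives an adapted control with $\sigma(z)=T_{l(z)-\kappa}$. Each of these is optimal in its class for every $z$, so the result follows from Proposition \ref{prop stop} and Theorem \ref{thm WH}.
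\end{proof}

\begin{example}[Cobb-Douglas profits]
Let $p(\theta)=(y+\theta)^\alpha$, with initial capacity $y>0$ and $0<\alpha<1$. Then $M$ is finite exactly when $(1-\alpha)\Phi(r)>\gamma$. In that case, for $\alpha y^{\alpha-1}e^{\gamma x}\leq rK$,
\[
V^*(x)=\frac{\gamma^2Ky\,C(r)}{(\Phi(r)-\gamma)((1-\alpha)\Phi(r)-\gamma)}\left(\frac{\alpha y^{\alpha-1}e^{\gamma x}}{rK}\right)^{\Phi(r)/\gamma}.
\]
If $X$ is a Brownian motion with drift $\mu$ and variance $\sigma^2$, then $\Phi(q)=(\sqrt{\mu^2+2\sigma^2q}-\mu)/\sigma^2$, and $C(r)$ is given by (\ref{WH1}) with
\[
D_r(s)=\log\frac{2\mu/\sigma^2+\gamma s+\Phi(r)+\Phi(r+rs)}{2\mu/\sigma^2+\gamma s+\Phi(rs)}.
\]
\end{example}

\begin{thebibliography}{99}

\bibitem{BB} P. Bank and D. Besslich. Modelling information flows by Meyer-$\sigma$-fields in the singular stochastic control problem of irreversible investment. arXiv:1810.08495.

\bibitem{BEK} P. Bank and N. El Karoui. A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32 (2004).

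\bibitem{Bertoin} J. Bertoin. The inviscid Burgers equation with Brownian initial velocity. \emph{Comm. Math. Phys.} 193 (1998).

\bibitem{BY} J. Bertoin and M. Yor. Exponential functionals of L\'evy processes. \emph{Probab. Surveys} 2 (2005).

\bibitem{Burkhardt} T. W. Burkhardt. First-passage and extreme-value statistics of a particle subject to a constant force plus a random force. \emph{J. Stat. Phys.} 133 (2008).

\bibitem{CD} L. Carraro and J. Duchon. \'Equation de Burgers avec conditions initiales \`a accroissements ind\'ependants et homog\`enes. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 15 (1998).

\bibitem{DK} M. H. A. Davis and I. Karatzas. A deterministic approach to optimal stopping. In \emph{Probability, Statistics and Optimisation}, Wiley, 1994.

\bibitem{ERZ} P. Ernst, L. C. G. Rogers and Q. Zhou. The value of foresight. \emph{Stochastic Process. Appl.} 127 (2017).

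\bibitem{GH} H. W. Gould and L. C. Hsu. Some new inverse series relations. \emph{Duke Math. J.} 40 (1973).

\bibitem{KM} H. Kaspi and A. Mandelbaum. L\'evy bandits: multi-armed bandits driven by L\'evy processes. \emph{Ann. Appl. Probab.} 5 (1995).

\bibitem{Kyp} A. E. Kyprianou. \emph{Fluctuations of L\'evy Processes with Applications}, 2nd edition. Springer, 2014.

\bibitem{MW} T. W. Marshall and E. J. Watson. A drop of ink falls from my pen\ldots\ It comes to earth, I know not when. \emph{J. Phys. A} 18 (1985).

\bibitem{MS} G. Menon and R. Srinivasan. Kinetic theory and Lax equations for shock clustering and Burgers turbulence. \emph{J. Stat. Phys.} 140 (2010).

\bibitem{NY} K. Noba and K. Yamazaki. On singular control for L\'evy processes. arXiv:2008.03021.

\bibitem{PY} J.-L. P\'erez and K. Yamazaki. L\'evy bandits under Poissonian decision times. arXiv:2301.07798.

\bibitem{RS} F. Riedel and X. Su. On irreversible investment. \emph{Finance Stoch.} 15 (2011).

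\bibitem{Sexton} J. Sexton. On the role of Gittins index in singular stochastic control: semi-explicit solutions via the Wiener-Hopf factorisation. arXiv:1401.4109.

\bibitem{Vys} V. Vysotsky. The area of exponential random walk and partial sums of uniform order statistics. \emph{J. Math. Sci.} 147 (2007).

\end{thebibliography}

\end{document}
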